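# Linear Convergence of a Restarted Smoothing Nonlinear Conjugate Gradient Method with Exact Line Search for Generic Image Restoration Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhou proposed a smoothing nonlinear conjugate gradient method for nonsmooth, nonconvex image restoration and proved that the smoothed gradients vanish along a subsequence. We keep their search direction and their rule for the smoothing parameter, use an exact line search, and add restarts. Suppose that the blurring matrix has full column rank, the absolute value is smoothed by a piecewise quadratic function such as Huber's, and the restart period exceeds the rank of the difference matrix. For the $l_1$ potential and the three nonconvex potentials of Chen and Zhou, we prove that for almost every observed image and from every starting point, the whole sequence converges R-linearly to a Clarke stationary point. The rate depends on the problem and counts all conjugate gradient iterations. It holds although the smoothed problems can become arbitrarily ill-conditioned. The main tool is a lower bound on the decrease in one conjugate gradient cycle which is independent of the weight of a quadratic penalty.

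**Keywords.** Image restoration, nonsmooth and nonconvex optimization, nonlinear conjugate gradient method, smoothing function, restart, linear convergence

**AMS subject classification.** 65K05, 65F10, 90C26

## 1 Introduction

In image restoration one observes $b=Ax+\eta$, where $x\in R^n$ is the unknown image, $A$ is a blurring matrix and $\eta$ is noise. An edge-preserving estimate of $x$ is obtained by minimizing

$$f(x)=\|Ax-b\|^2+\lambda\sum_{i=1}^M\varphi(D_ix). \tag{1.1}$$

Here $\lambda>0$, the $D_i$ are the rows of a difference matrix $D$, and $\varphi$ is a potential function. Common potentials are

$$|t|,\qquad \frac{\alpha|t|}{1+\alpha|t|},\qquad \log(1+\alpha|t|),\qquad (|t|+\alpha)^p,\qquad \alpha>0,\ p\in(0,1). \tag{1.2}$$

All four are nonsmooth, and the last three are nonconvex.

Chen and Zhou [3] apply a nonlinear conjugate gradient method to a smoothing function $\tilde f(\cdot,\mu)$ of $f$, and reduce $\mu$ by a fixed factor whenever the gradient is smaller than a multiple of $\mu$. Their main result [3, Theorem 2.6] is

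$$\lim_{k\to\infty}\mu_k=0,\qquad \liminf_{k\to\infty}\|\nabla\tilde f(x_k,\mu_{k-1})\|=0. \tag{1.3}$$

Its proof yields Clarke stationarity for accumulation points of the iterates at which $\mu$ is reduced. It gives neither convergence of the sequence nor a rate.

Rates have since been found for related methods. Böhm and Wright [1] obtained an $O(\epsilon^{-3})$ stationarity bound for variable smoothing. Tao [14] and Xu, Li and Pong [16] proved whole-sequence convergence of variable smoothing schemes under Kurdyka–Łojasiewicz conditions, with polynomial rates in [16]. For convex problems, smoothing with continuation converges linearly when $f$ grows sharply, that is, linearly with the distance to its minimizers [8, 17]. Under quadratic growth the bound in [17] is sublinear. The obstacle is that $\tilde f(\cdot,\mu)$ has curvature of order $1/\mu$ in some directions and of order one in others.

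Faster rates are known for other kinds of algorithms. Splitting methods achieve them with additional variables [10], and smoothing Newton methods by solving linear systems [2]. Zhang and Sra [18] obtain linear convergence for convex piecewise smooth functions with quadratic growth, using a bundle whose size is tied to the number of pieces. Davis and Jiang [6] obtain a local $O(\log^3(1/\epsilon))$ subgradient complexity, with dimension-free constants, for a broad class of functions.

We show that the smoothing conjugate gradient method itself converges linearly after two classical changes: an exact line search and periodic restarts. Let $A$ have full column rank, let $\varphi$ be any potential in (1.2), use Huber smoothing, and let the restart period exceed $\operatorname{rank}D$. Theorem 3.3 states that for almost every $b$ and every $x_0$ there are a Clarke stationary point $x^*$, $C>0$ and $q\in(0,1)$ such that

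$$\mu_k+\|x_k-x^*\|+|f(x_k)-f(x^*)|\le Cq^k,\qquad k\ge0. \tag{1.4}$$

The index $k$ counts every conjugate gradient step. The limit need not be a local minimizer, and the rows of $D$ may be dependent. To our knowledge, no linear rate without sharp growth has been published for a smoothing method of gradient or conjugate gradient type. Unlike those in [6], our constants depend on the dimension, and we count line searches rather than function evaluations.

The closest idea is due to Luenberger [11], who observed that a conjugate gradient cycle can remove the large eigenvalues created by a quadratic penalty. That analysis, like Cohen's $n$-step convergence theorem [4], concerns the asymptotic behavior for one fixed function. A smoothing method takes only finitely many steps for each $\mu$, so we need an estimate that is nonasymptotic and uniform in $\mu$. To prove it we regard the search direction as a multiple of a convex combination of gradients, as in [9, 15]. We then treat the nonlinearity in the way Paige [12] treated rounding errors in the Lanczos process.

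Section 2 proves this estimate and derives linear convergence at nondegenerate stationary points. Section 3 verifies nondegeneracy for (1.1) with almost every $b$.

We write $\|\cdot\|$ for the Euclidean norm, $\|d\|_Q=(d^TQd)^{1/2}$, and $\partial f$ for the Clarke subdifferential. A point $x$ is stationary if $0\in\partial f(x)$.

## 2 Description of the algorithms

We first study one cycle for a smooth function and then let the smoothing parameter vary.

### 2.1 Smooth case

Let $F$ be continuously differentiable with bounded level sets. Write

$$g_k=\nabla F(x_k),\qquad s_k=x_{k+1}-x_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k,\qquad z_k=y_k+t_ks_k,$$

where $t_k=\varepsilon_0\|g_{k+1}\|^r+\max\{0,-s_k^Ty_k/\|s_k\|^2\}$. The direction of [3] is

$$d_{k+1}=-g_{k+1}+\Big(\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-\frac{2\|z_k\|^2g_{k+1}^Td_k}{(d_k^Tz_k)^2}\Big)d_k+\frac{g_{k+1}^Td_k}{d_k^Tz_k}z_k. \tag{2.1}$$

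We use the exact line search of Curry [5],

$$\alpha_k=\min\{\alpha\ge0:\ \nabla F(x_k+\alpha d_k)^Td_k=0\}. \tag{2.2}$$

**Algorithm 2.1 (One cycle).**

**Step 0.** Choose $\varepsilon_0>0$, $r\ge0$, an integer $m\ge0$ and $x_0$. Set $d_0=-g_0$ and $k=0$.

**Step 1.** Compute $\alpha_k$ by (2.2) and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 2.** Stop if $k=m$ or $g_{k+1}=0$. Otherwise compute $d_{k+1}$ by (2.1), increase $k$ by one and go to Step 1.

Since $g_{k+1}^Td_k=0$, induction gives $g_k^Td_k=-\|g_k\|^2$ and $d_k^Ty_k=\|g_k\|^2$. Hence the steps are well defined, $t_k=\varepsilon_0\|g_{k+1}\|^r$, and $F$ is nonincreasing along the polygonal path through the iterates. Formula (2.1) becomes

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2-g_{k+1}^Tg_k}{\|g_k\|^2+t_k\|s_k\|\|d_k\|},\qquad d_{k+1}^Tz_k=0. \tag{2.3}$$

With $w_{jk}=\beta_{j+1}\cdots\beta_k$ and $w_{kk}=1$, it follows that

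$$d_k=-\sum_{j=0}^kw_{jk}g_j,\qquad \|d_k\|^2=\sum_{j=0}^kw_{jk}^2\|g_j\|^2. \tag{2.4}$$

**Assumption A.** There are a symmetric positive semidefinite matrix $Q$ and numbers $L,\Gamma>0$ with the following properties.

(i) $\|g_k\|\ge\Gamma$ and $0\le t_k\le L$ for $0\le k\le m$.

(ii) The map $x\mapsto\nabla F(x)-Qx$ is $L$-Lipschitz on the initial piece of length $\Gamma/L$ of the path, or on the whole path if it is shorter.

Let $l$ be the number of distinct positive eigenvalues of $Q$, and let $\kappa$ be the ratio of the largest to the smallest of them ($\kappa=1$ if $Q=0$). We shall bound

$$\Delta=F(x_0)-F(x_{m+1})$$

below by a multiple of $\Gamma^2/L$, however large $\|Q\|$ is.

In the next three lemmas, Assumption A holds and $\|Q\|=1$. We write $a\lesssim a'$ if $a\le(2\kappa)^ca'$ with an absolute constant $c$, and use $\gtrsim$, $\asymp$ and $O(\cdot)$ in the same sense. The letters $K,K_0,K_1,K_2$ denote numbers of the form $(2\kappa)^c$.

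Let $P$ be the orthogonal projector onto the range of $Q$, so that $\|Pd\|\asymp\|d\|_Q$. Put

$$\bar\Gamma=\frac{\Gamma}{\sqrt{m+1}},\qquad \Gamma_k=\Big(\sum_{j=0}^k\|g_j\|^{-2}\Big)^{-1/2}\ge\bar\Gamma,\qquad \nu_k=\frac{\|d_k\|_Q}{\|d_k\|}\le1,\qquad \xi_k=\frac L{\nu_k^2}.$$

Thus $\xi_k$ compares the nonlinear term with the curvature of $Q$ along $d_k$. Define $e_k$, $S_k$ and $v_k$ by

$$\beta_k=(1+e_k)\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad S_k=\sum_{j=0}^kw_{jk},\qquad v_k=-\frac{d_k}{S_k}.$$

The lemmas describe a cycle whose decrease is small, in the sense that

$$\zeta:=\frac{L\Delta}{\bar\Gamma^2}\le\frac1{K_0(m+1)}. \tag{2.5}$$

No implied constant depends on $K_0$. The first proof also shows that $\nu_k$ and $S_k$ are positive.

**Lemma 2.1.** *Suppose that (2.5) holds with $K_0$ sufficiently large. For $0\le k\le m$, the vector $v_k$ is a convex combination of $g_0,\dots,g_k$, and*

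$$\frac{S_k\Gamma_k^2}{\|g_k\|^2},\ \frac{\|d_k\|\Gamma_k}{\|g_k\|^2}\in[0.99,1.02],\qquad \frac{\|v_k\|}{\Gamma_k}\in[0.97,1.04], \tag{2.6}$$

$$\xi_k\lesssim\zeta,\qquad \|s_k\|_Q\|d_k\|_Q=(1+O(\xi_k))\|g_k\|^2,\qquad \|(I-P)(v_k-g_{k+1})\|\le\frac{\bar\Gamma}{100}, \tag{2.7}$$

$$\|g_k\|+\|g_{k+1}\|\lesssim\Gamma_k/\nu_k\lesssim\sqrt\Delta. \tag{2.8}$$

*For $0\le k<m$ we also have*

$$|d_{k+1}^TQd_k|\le2L\|d_{k+1}\|\|d_k\|,\qquad \nu_k\|g_{k+1}\|\gtrsim\Gamma_{k+1},\qquad |e_{k+1}|\lesssim\frac{\xi_k\Gamma_k^2}{\nu_k^2\|g_{k+1}\|^2}. \tag{2.9}$$

**Proof** Let $\tau=\bar\Gamma/(100(m+1)L)$. We use induction on $k$. Along with the assertions for smaller indices, assume that

$$\|s_j\|\le\tau\quad(j<k),\qquad |e_j|\le\frac1{100(m+1)}\quad(1\le j\le k). \tag{2.10}$$

Then $w_{jk}\|g_j\|^2/\|g_k\|^2\in[0.99,1.02]$. With (2.4), this proves (2.6) and the assertion on $v_k$.

*The step length.* Let $\phi(t)=F(x_k+td_k/\|d_k\|)$ and $\sigma=\|g_k\|^2/\|d_k\|$. By (2.6), $\sigma\asymp\Gamma_k$ and $\sigma\ge\bar\Gamma/1.02$. For $0\le t\le\bar t:=\min\{\|s_k\|,\tau\}$, Assumption A and (2.2) give

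$$\phi'(t)\le0,\qquad |\phi'(t)+\sigma-\nu_k^2t|\le Lt. \tag{2.11}$$

Put $\hat t=\sigma/(\nu_k^2+L)$. Since $\phi'(\|s_k\|)=0$, we have $\bar t\ge\min\{\hat t,\tau\}$. Integrating (2.11) gives $\Delta\ge\frac12\sigma\min\{\hat t,\tau\}$. For $K_0>204$, (2.5) excludes $\Delta\ge\sigma\tau/2$. Hence

$$\frac{\sigma^2}{\nu_k^2+L}\le2\Delta,\qquad \frac L{\nu_k^2+L}\le3\zeta.$$

Therefore $\xi_k\lesssim\zeta$ and $\Gamma_k/\nu_k\lesssim\sqrt\Delta$. By (2.11),

$$\bar t\le\frac{\sigma}{\nu_k^2-L}\lesssim\frac\Delta\sigma\lesssim\frac{\zeta\bar\Gamma}L.$$

For large $K_0$ this gives $\bar t<\tau$, so $\|s_k\|<\tau$. Taking $t=\|s_k\|$ in (2.11) yields $\nu_k^2\|s_k\|=(1+O(\xi_k))\sigma$, which is the second relation in (2.7). The third holds because $(I-P)Q=0$, and so

$$\|(I-P)(g_j-g_{k+1})\|\le L(m+1)\tau=\bar\Gamma/100,\qquad j\le k.$$

*Consecutive vectors.* The first inequality in (2.9) follows from $d_{k+1}^Tz_k=0$ and $\|z_k-Qs_k\|\le2L\|s_k\|$. We have $g_1^Tg_0=0$, and $g_{k+1}^Tg_k=\beta_ky_k^Td_{k-1}$ for $k\ge1$. Using (2.9) at the index $k-1$ and $|\beta_k|\|d_{k-1}\|\le\|d_k\|$, we obtain

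$$|g_{k+1}^Tg_k|\le3L\|s_k\|\|d_k\|\lesssim\xi_k\|g_k\|^2. \tag{2.12}$$

Thus $\|g_k\|^2+\|g_{k+1}\|^2\le2\|y_k\|^2$. Since $\|y_k\|\le(\nu_k+L)\|s_k\|\lesssim\Gamma_k/\nu_k$, this proves (2.8).

*The next gradient.* Let $k<m$. If $\|Pv_k\|\ge\|v_k\|/2$, then $\nu_k\gtrsim1$, and the second inequality in (2.9) follows from $\|g_{k+1}\|\ge\Gamma_{k+1}$. Otherwise $g_{k+1}^Tv_k=0$ and (2.7) give

$$\|g_{k+1}\|\|Pv_k\|\ge g_{k+1}^T(I-P)v_k\ge\frac34\|v_k\|^2-\frac{\bar\Gamma}{100}\|v_k\|\ge\frac12\|v_k\|^2.$$

Since $\|Pv_k\|\asymp\nu_k\|v_k\|$ and $\Gamma_k\ge\Gamma_{k+1}$, the same inequality follows.

Finally, (2.3), (2.12) and (2.8) imply

$$|e_{k+1}|\lesssim\xi_k\frac{\|g_k\|^2+\|g_{k+1}\|^2}{\|g_{k+1}\|^2}\lesssim\frac{\xi_k\Gamma_k^2}{\nu_k^2\|g_{k+1}\|^2}\lesssim\frac{L\Delta}{\bar\Gamma^2}=\zeta.$$

This proves (2.9) and, for large $K_0$, extends (2.10) to $k+1$. □

The next lemma shows that the component of $v_k$ in the range of $Q$ decays geometrically, but stays above a level determined by $\zeta$. Put

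$$\pi_k=\|Pv_k\|,\qquad \delta=L\sqrt\Delta.$$

**Lemma 2.2.** *Under the conditions of Lemma 2.1,*

$$\pi_k\asymp\nu_k\Gamma_k,\qquad \xi_k\lesssim\delta/\pi_k,\qquad \delta/\zeta\lesssim\pi_k\lesssim\delta/L,\qquad 0\le k\le m, \tag{2.13}$$

*and $\pi_{k+1}\le(1-1/K_1)\pi_k$ for $0\le k<m$.*

**Proof** The first relation follows from (2.6). The others in (2.13) then follow from $\Gamma_k/\nu_k\lesssim\sqrt\Delta$, $\Gamma_k\ge\bar\Gamma$ and $\nu_k\le1$.

Let $\hat y=v_k-g_{k+1}$. Since $S_{k+1}=1+\beta_{k+1}S_k$, we have $v_{k+1}=v_k-\hat y/S_{k+1}$. Moreover,

$$v_k^T\hat y=\|v_k\|^2,\qquad \|\hat y\|^2=\|v_k\|^2+\|g_{k+1}\|^2,\qquad \frac{\|g_{k+1}\|^2}{\Gamma_{k+1}^2}=1+\frac{\|g_{k+1}\|^2}{\Gamma_k^2}.$$

Hence (2.6)–(2.8) give

$$(Pv_k)^T\hat y\ge0.9\,\Gamma_k^2,\qquad \|\hat y\|^2/S_{k+1}\le1.1\,\Gamma_k^2,\qquad S_{k+1}\lesssim\nu_k^{-2}.$$

It follows that $\pi_k^2-\pi_{k+1}^2\ge0.7\,\Gamma_k^2/S_{k+1}\gtrsim\pi_k^2$. □

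For the linear conjugate gradient method on a quadratic with Hessian $Q$, the quantity $\pi_k$ vanishes within $l$ steps. We now prove a stable form of this property.

**Lemma 2.3.** *Under the conditions of Lemma 2.1, if $m\ge l$, then $\pi_l\le K_2^l\delta$.*

**Proof** Consider the unit vectors $p_k=Q^{1/2}d_k/\|d_k\|_Q$. For $k<m$, (2.3) gives

$$y_k=-d_{k+1}+(1+\beta_{k+1})d_k-\beta_kd_{k-1},$$

where terms with index $-1$ are omitted. Apply $Q^{1/2}$ and divide by $\|s_k\|_Q$ to get

$$Qp_k=-b_kp_{k+1}+a_kp_k-b_k'p_{k-1}+\varrho_k,\qquad \|\varrho_k\|\le L/\nu_k\le\xi_k, \tag{2.14}$$

with

$$a_k=\frac{1+\beta_{k+1}}{\alpha_k},\qquad b_k=\frac{\|d_{k+1}\|_Q}{\|s_k\|_Q},\qquad b_k'=\frac{\beta_k\|d_{k-1}\|_Q}{\|s_k\|_Q}.$$

By (2.6) and (2.7),

$$a_k\asymp\frac{\nu_k^2(\|g_k\|^2+\|g_{k+1}\|^2)}{\Gamma_k^2},\qquad b_k\asymp\frac{\nu_k\nu_{k+1}\|g_{k+1}\|^2}{\Gamma_k\Gamma_{k+1}}\asymp\frac{\pi_{k+1}}{\pi_k}\cdot\frac{\nu_k^2\|g_{k+1}\|^2}{\Gamma_{k+1}^2}.$$

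Thus (2.8) and (2.9) imply

$$0<a_k\lesssim1,\qquad \pi_{k+1}/\pi_k\lesssim b_k\lesssim1,\qquad \nu_{k+1}\lesssim\Gamma_{k+1}/\|g_{k+1}\|\lesssim\nu_k. \tag{2.15}$$

The recurrence (2.14) is nearly symmetric. Indeed, (2.7) gives

$$b_{k+1}'/b_k=(1+e_{k+1})(1+O(\xi_k+\xi_{k+1})),$$

and (2.9) gives

$$b_k|e_{k+1}|\lesssim\xi_k\frac{\pi_{k+1}\Gamma_k^2}{\pi_k\Gamma_{k+1}^2}\asymp\xi_k\frac{\pi_k\nu_{k+1}^2}{\pi_{k+1}\nu_k^2}\lesssim\frac\delta{\pi_{k+1}}.$$

Since $\pi_k$ decreases, (2.13) shows that $\xi_i\lesssim\delta/\pi_k$ for all $i\le k$. Consequently

$$0<b_k'\lesssim1,\qquad |b_k'-b_{k-1}|\lesssim\delta/\pi_k,\qquad k\ge1. \tag{2.16}$$

Let $\mathcal K=\operatorname{span}\{p_0,Qp_0,Q^2p_0,\dots\}$. Since $p_0$ is in the range of $Q$, we have $\dim\mathcal K\le l$. Let $\omega_k$ be the largest of the numbers $|p_i^Tp_j|$ for $i<j\le k$ and $\operatorname{dist}(p_j,\mathcal K)$ for $j\le k$. Then $\omega_0=0$. We claim that

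$$\pi_{k+1}\omega_{k+1}\lesssim\pi_k\omega_k+\delta. \tag{2.17}$$

There are three kinds of new terms in $\omega_{k+1}$. First, (2.9) gives

$$|p_k^Tp_{k+1}|\le\frac{2L}{\nu_k\nu_{k+1}}\le\xi_k+\xi_{k+1}\lesssim\frac\delta{\pi_{k+1}}.$$

Second, for $i<k$, substitute (2.14) in both sides of $p_i^TQp_k=p_k^TQp_i$. An inner product with equal indices occurs only for $i=k-1$, and the two such terms combine to $b_k'-b_{k-1}$. Hence (2.15) and (2.16) give

$$b_k|p_i^Tp_{k+1}|\lesssim\omega_k+\delta/\pi_k.$$

Third, $Q\mathcal K\subseteq\mathcal K$ and (2.14) give the same bound for $b_k\operatorname{dist}(p_{k+1},\mathcal K)$. Now (2.17) follows from $b_k\gtrsim\pi_{k+1}/\pi_k$ and $\pi_{k+1}\le\pi_k$.

By (2.17), $\pi_l\omega_l\le lK^l\delta$. Since $\dim\mathcal K\le l$, some linear combination $p$ of $p_0,\dots,p_l$ with a unit coefficient vector is orthogonal to $\mathcal K$. For this vector,

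$$1-l\omega_l\le\|p\|^2\le(l+1)\omega_l^2.$$

Therefore $\omega_l\ge1/(2l+1)$, which proves the lemma. □

**Theorem 2.4.** *Let Assumption A hold, with no restriction on $\|Q\|$. There is a number $K=(2\kappa)^c$, with $c$ an absolute constant, for which the following statements hold.*

*(i) If $m\ge l$, then $\Delta\ge K^{-l-1}\Gamma^2/L$.*

*(ii) If $m\ge K\min\{l,\log(2+\|Q\|/L)\}$, then $\Delta\ge\Gamma^2/(K(m+1)^2L)$.*

**Proof** If $Q=0$, the first step has length at least $\Gamma/L$ and decreases $F$ by at least $\Gamma^2/(2L)$.

Let $Q\ne0$. The lemmas use the bound on $t_k$ but not its formula. Their hypotheses, and the present conclusions, are preserved when $F,Q,L,\Gamma,t_k,d_k$ are divided by $\|Q\|$ and $\alpha_k$ is multiplied by $\|Q\|$. We may therefore assume that $\|Q\|=1$. If (2.5) fails, then

$$\Delta>\frac{\Gamma^2}{K_0(m+1)^2L}. \tag{2.18}$$

(i) Since $F$ decreases along the path, we may take $m=l$. Either (2.18) holds, or Lemmas 2.2 and 2.3 give $\delta/\zeta\lesssim K_2^l\delta$. As $\Delta=\zeta\Gamma^2/((l+1)L)$, both cases give (i).

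(ii) If (2.5) holds, then $\pi_m\gtrsim\delta$. Geometric decay from $\pi_0\lesssim\delta/L$ forces $m\lesssim\log(2+1/L)$. Also, either $m<l$, or geometric decay from $\pi_l\le K_2^l\delta$ forces $m\lesssim l$. For large $K$ these bounds contradict the hypothesis, so (2.18) holds. □

**Remark 2.1** If $F(x)=h(x)+x^TBx/(2\mu)$ with $B$ positive semidefinite, then $l$ and $\kappa$ do not depend on $\mu$. The decrease in (i) is thus independent of $\mu$, whereas the usual bound for a steepest descent step is of order $\mu\Gamma^2$. The function $h$ need not be convex or twice differentiable. We use only (i) below. Part (ii) shows that longer cycles avoid the exponential constant, and that a length of order $\log(1/\mu)$ is enough for this in any dimension.

### 2.2 Nonsmooth case

Let $f$ be locally Lipschitz. As in [3], $\tilde f$ is a smoothing function of $f$ if $\tilde f(\cdot,\mu)$ is continuously differentiable for $\mu>0$ and tends to $f$ pointwise as $\mu\downarrow0$.

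**Algorithm 2.2 (Restarted smoothing conjugate gradient method).**

**Step 0.** Choose $\varepsilon_0,\gamma,\mu_0>0$, $r\ge0$, $\gamma_1\in(0,1)$, an integer $N\ge1$ and $x_0$. Set $d_0=-\nabla\tilde f(x_0,\mu_0)$ and $k=0$. This counts as a restart.

**Step 1.** With $F=\tilde f(\cdot,\mu_k)$, compute $\alpha_k$ by (2.2) and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 2.** Set $\mu_{k+1}=\gamma_1\mu_k$ if $\|\nabla F(x_{k+1})\|<\gamma\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.

**Step 3.** If $\mu_{k+1}<\mu_k$, or $N$ steps have been taken since the last restart, restart with $d_{k+1}=-\nabla\tilde f(x_{k+1},\mu_{k+1})$. Otherwise compute $d_{k+1}$ by (2.1).

**Step 4.** Increase $k$ by one and go to Step 1.

A *stage* consists of the iterations with one value of $\mu$. It splits into cycles of Algorithm 2.1. A cycle with $N$ steps is called *complete*. Only the last cycle of a stage can be incomplete.

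The conclusion of [3, Theorem 2.6] remains valid, by the same stagewise argument.

**Proposition 2.5.** *Suppose that each $\tilde f(\cdot,\mu)$ has bounded level sets and a gradient that is Lipschitz on each of them. Then every stage is finite and (1.3) holds.*

**Proof** The first step of a cycle decreases $F$ by at least $\|g\|^2/(2L_F)$, where $g$ is the initial gradient and $L_F$ is a Lipschitz constant of $\nabla F$ on the level set. In an infinite stage, $\|g\|\ge\gamma\mu$ for all cycles after the first, and $F$ would be unbounded below. So every stage is finite, and (1.3) follows from Step 2. □

For the rate we use one global assumption and one local assumption.

**Assumption B.**

(i) The level sets of $f$ are bounded, and $|\tilde f(x,\mu)-f(x)|\le\bar C\mu$ for all $x$ and all $\mu\le\mu_0$.

(ii) For each bounded set there is $C>0$ such that, for all $\mu\le\mu_0$, the gradient $\nabla\tilde f(\cdot,\mu)$ is bounded by $C$ and is $(C/\mu)$-Lipschitz on that set.

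(iii) Every limit of $\nabla\tilde f(x,\mu)$ as $x\to\bar x$ and $\mu\downarrow0$ belongs to $\partial f(\bar x)$.

Under Assumption B, the increases of $\tilde f(x_k,\mu_k)$ sum to at most $2\bar C\mu_0/(1-\gamma_1)$. Hence the path is bounded and $f(x_k)$ converges. By Proposition 2.5, at least one accumulation point is stationary.

**Assumption C (at $x^*$).** There are a subspace $V$ with orthogonal projector $\Pi$, and functions $h$ and $\Phi:V\to R$, such that

$$\tilde f(x,\mu)=h(x)+\mu\Phi(u),\qquad u=\Pi(x-x^*)/\mu,$$

for all $x$ in a fixed neighborhood of $x^*$ and all small $\mu$. Moreover:

(i) $\nabla h$ is Lipschitz near $x^*$, $\nabla h(x^*)=0$, and for some $c>0$ we have $\|(I-\Pi)\nabla h(x^*+t)\|\ge c\|t\|$ for all small $t\in V^\perp$.

(ii) $\Phi$ is convex and continuously differentiable. It has a minimizer $u^*$, near which it is a quadratic with positive definite Hessian $W$.

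The point $x^*$ may be a saddle point of $f$. From now on $l$ is the number of distinct eigenvalues of $W$, and the constants in $O(\cdot)$ may depend on the problem and the parameters, but not on $\mu$.

**Lemma 2.6.** *Let Assumption C hold and put $g=\nabla\tilde f(x,\mu)$. If $\|x-x^*\|$, $\mu$ and $\|g\|$ are sufficiently small, then*

$$\|x-x^*\|+\|u-u^*\|=O(\|g\|+\mu).$$

**Proof** Convexity along rays from $u^*$ gives

$$\|\nabla\Phi(u)\|\ge c'\min\{\|u-u^*\|,1\} \tag{2.19}$$

for some $c'>0$. Since $g=\nabla h(x)+\nabla\Phi(u)$, it follows that $\|u-u^*\|=O(\|g\|+\|x-x^*\|)$. In particular $u$ is bounded, so $\Pi(x-x^*)=O(\mu)$. Finally, $(I-\Pi)g=(I-\Pi)\nabla h(x)$, and Assumption C(i) gives $\|(I-\Pi)(x-x^*)\|=O(\|g\|+\mu)$. □

**Theorem 2.7.** *Let Assumption B hold and let $\{x_k\}$ be generated by Algorithm 2.2. Suppose that $x^*$ is the only stationary point among its accumulation points, that Assumption C holds at $x^*$, and that $N\ge l+1$.*

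*(i) The number of iterations per stage is bounded. There are $C>0$ and $q\in(0,1)$ such that $\mu_k+|f(x_k)-f(x^*)|\le Cq^k$ for all $k$, and $\|x_k-x^*\|\le Cq^k$ whenever $\mu_k<\mu_{k-1}$.*

*(ii) Suppose in addition that either $f(x)\ge f(x^*)+c\|x-x^*\|^2$ near $x^*$ for some $c>0$, or for each bounded set there is $c>0$ with*

$$\max_{[x,x']}f-\min_{[x,x']}f\ge c\|x-x'\|^4\quad\text{for all }x,x'\text{ in the set}. \tag{2.20}$$

*Then (1.4) holds for some $C>0$ and $q\in(0,1)$.*

**Proof** By Assumption B(iii), every subsequence of iterates along which $\nabla\tilde f(x_k,\mu_k)$ or $\nabla\tilde f(x_k,\mu_{k-1})$ tends to zero converges to $x^*$. So Lemma 2.6 applies to all late iterates with sufficiently small gradient.

Consider a stage with small $\mu$, and put

$$F=\tilde f(\cdot,\mu),\qquad E(x)=F(x)-h(x^*)-\mu\Phi(u^*),\qquad \chi=\Phi(u)-\Phi(u^*)\ge0.$$

Near $x^*$ we have $E(x)=h(x)-h(x^*)+\mu\chi$. By Step 2 and Lemma 2.6, there is $C_0$ such that the first and last points of the stage lie within $C_0\mu$ of $x^*$. Since $F$ decreases along the path, we can enlarge $C_0$ so that

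$$-C_0\mu^2\le E\le C_0\mu\quad\text{on the path of the stage}. \tag{2.21}$$

We fix further constants, all independent of $\mu$.

- $L$ bounds all $t_k$ and the Lipschitz constant of $\nabla h$.
- The first step of a cycle with initial gradient $g$ decreases $F$ by at least $c_0\mu\|g\|^2$, by Assumption B(ii).
- $\eta>0$ is so small that $\Phi$ is quadratic on a neighborhood of $\{\chi\le3\eta\}$.
- $\|\nabla\Phi(u)\|\ge2c_1>0$ whenever $\chi\ge\eta$, by (2.19).

Let $Q=\Pi W\Pi/\mu$. At points near $x^*$ with $\chi\le3\eta$, the map $\nabla F(x)-Qx$ differs from $\nabla h(x)$ by a constant. The numbers $l$ and $\kappa$ of $Q$ do not depend on $\mu$. Theorem 2.4(i) therefore supplies $c_2>0$ such that a complete cycle satisfying Assumption A with this $Q$ decreases $F$ by at least

$$c_2\Gamma^2. \tag{2.22}$$

*First phase.* We show that $E$ falls to $O(\mu^2)$ within a bounded number of cycles. Let $R_0$ bound $\|u\|$ on $\{\chi\le C_0+\eta\}$, and set

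$$J=\Big\lceil\frac{C_0}{c_0c_1^2}\Big\rceil+1,\qquad R=C_0+4R_0JN+1,\qquad C_2=\sqrt{3C_0/c_2}.$$

Let $\mathcal B$ be the ball of radius $R\mu$ about $x^*$. For small $\mu$ we have $|E/\mu-\chi|\le\eta$ on $\mathcal B$. Hence $\|u\|\le R_0$ at all points of the path in $\mathcal B$. By Lemma 2.6, there is $C_1$ such that

$$x\in\mathcal B,\quad \|\nabla F(x)\|\le C_2\sqrt\mu\quad\Longrightarrow\quad E(x)\le C_1\mu^2. \tag{2.23}$$

Suppose that the stage has $J$ complete cycles and that $E>C_1\mu^2$ throughout the first $J$ cycles. As long as the iterates of these cycles lie in $\mathcal B$, they satisfy $\|g_j\|>C_2\sqrt\mu$ by (2.23), and $\|(I-\Pi)g_j\|\le LR\mu$. By (2.4), applied within the current cycle, $|w_{jk}|\le\|d_k\|/\|g_j\|$. For small $\mu$ we obtain

$$\|(I-\Pi)d_k\|\le\frac{NLR\sqrt\mu}{C_2}\|d_k\|\le\frac12\|d_k\|.$$

Thus $\|\Pi d_k\|\ge\|d_k\|/2$. Since $\|u\|\le R_0$, the part of the next step that lies in $\mathcal B$ has length at most $4R_0\mu$. By induction and the choice of $R$, all $J$ cycles remain in $\mathcal B$.

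A cycle that starts in $\mathcal B$ with $E\ge2\eta\mu$ starts with $\chi\ge\eta$. Its initial gradient has norm at least $2c_1-LR\mu\ge c_1$, so it decreases $E$ by at least $c_0c_1^2\mu$. By (2.21), the $J$th cycle therefore starts with $E<2\eta\mu$, and $\chi\le3\eta$ on its whole path.

This cycle satisfies Assumption A with $\Gamma=C_2\sqrt\mu$. By (2.22) it decreases $E$ by at least $3C_0\mu$, which contradicts (2.21). Hence, within $J$ cycles, the stage ends or reaches $E\le C_1\mu^2$.

*Second phase.* All cycles after the $J$th together decrease $F$ by at most $(C_0+C_1)\mu^2$. Consider a complete one. By the definition of $c_0$, its initial gradient is $O(\sqrt\mu)$. Lemma 2.6 gives $\|x-x^*\|=O(\sqrt\mu)$ and $\chi=O(\mu)$ at its initial point.

On the initial piece of length $\gamma\mu/L$ of its path, $h$ changes by $O(\mu^{3/2})$ and $F$ does not increase. Hence $\chi=O(\sqrt\mu)$ on that piece, which is at most $3\eta$ for small $\mu$. By Step 2, Assumption A holds with $\Gamma=\gamma\mu$, and the cycle decreases $F$ by at least $c_2\gamma^2\mu^2$. The stage thus has at most

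$$N\Big(J+1+\frac{C_0+C_1}{c_2\gamma^2}\Big)$$

iterations.

The finitely many earlier stages are finite by Proposition 2.5. So the stage lengths are bounded, and $\mu_k$ tends to zero R-linearly. Since $h(x^*)=f(x^*)$, (2.21) also gives $|f-f(x^*)|=O(\mu)$ on the path of each stage. This proves (i).

For (ii), recall that this path is continuous and starts within $O(\mu)$ of $x^*$. Under quadratic growth it stays within $O(\sqrt\mu)$ of $x^*$. Under (2.20), each of its boundedly many steps has length $O(\mu^{1/4})$. In both cases $\|x_k-x^*\|=O(\mu_k^{1/4})$, and (1.4) follows. □

## 3 Smoothing functions for image restoration

We return to (1.1). Throughout this section $A$ has full column rank, as in [3, Theorem 3.4(iii)], and $D$ is arbitrary.

**Assumptions on $\varphi$.** The potential is even and nonnegative, its restriction to $[0,\infty)$ is twice continuously differentiable, and $\varphi'(0^+)>0$.

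All potentials in (1.2) satisfy these conditions. The conditions imply that $\psi(t)=\varphi(t)-\varphi'(0^+)|t|$ is twice continuously differentiable on $R$. Following [3], we replace $|t|$ by $\mu\theta(t/\mu)$, where

$$\theta(t)=\int_{-\infty}^\infty|t-\tau|\rho(\tau)\,d\tau.$$

We take $\rho$ to be an even probability density that is a step function with finitely many pieces and bounded support. Then $\theta$ is convex, continuously differentiable and piecewise quadratic. Also $\theta(t)\ge|t|$, with equality for large $|t|$. The uniform density on $[-\frac12,\frac12]$ gives the Huber function used in the experiments of [3].

Put

$$H(x)=\|Ax\|^2+\lambda\sum_{i=1}^M\psi(D_ix),\qquad \bar b=2A^Tb,\qquad \lambda_1=\lambda\varphi'(0^+).$$

The smoothing function of (1.1) is

$$\tilde f(x,\mu)=H(x)-\bar b^Tx+\|b\|^2+\lambda_1\mu\sum_{i=1}^M\theta(D_ix/\mu). \tag{3.1}$$

Assumption B holds for every $b$; compare [3, Theorem 3.4]. Part (i) follows from the rank condition, $\varphi\ge0$ and the boundedness of $\theta(t)-|t|$. Part (ii) holds because $\theta'$ is bounded and Lipschitz. Part (iii) follows from $|\theta'|\le1$, from $\theta'(t)=\operatorname{sign}t$ for large $|t|$, and from

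$$\partial f(x)=\nabla H(x)-\bar b+\lambda_1\sum_{i=1}^M\partial|\cdot|(D_ix)\,D_i^T. \tag{3.2}$$

We verify Assumption C by an argument of Sard type, in the spirit of [13, 7].

**Proposition 3.1.** *For almost every $b$, Assumption C holds at every stationary point of $f$, with $\dim V\le\operatorname{rank}D$, and distinct stationary points have distinct values of $f$.*

**Proof** The linear map $b\mapsto\bar b$ is onto $R^n$, so it suffices to exclude a null set of vectors $\bar b$.

For each of the finitely many sign vectors $\varsigma\in\{-1,0,1\}^M$, let

$$\mathcal I=\{i:\varsigma_i=0\},\qquad V=\operatorname{span}\{D_i^T:i\in\mathcal I\},\qquad H_\varsigma(x)=H(x)+\lambda_1\sum_i\varsigma_iD_ix,$$

$$\Psi(u)=\lambda_1\sum_{i\in\mathcal I}\theta(D_iu)\quad(u\in V),\qquad Z=\Big\{\lambda_1\sum_{i\in\mathcal I}\tau_iD_i^T:\ |\tau_i|\le1\Big\}.$$

Let $x^*$ be stationary with $\operatorname{sign}(Dx^*)=\varsigma$. Then $x^*\in V^\perp$, and (3.2) shows that $v=\bar b-\nabla H_\varsigma(x^*)$ belongs to $Z$. Near $x^*$ and for small $\mu$, (3.1) has the form required in Assumption C, with

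$$h(x)=H_\varsigma(x)-\bar b^Tx+\|b\|^2+v^T(x-x^*),\qquad \Phi(u)=\Psi(u)-v^Tu.$$

Clearly $\nabla h(x^*)=0$.

*Assumption C(i).* Apply Sard's theorem to the continuously differentiable map $x\mapsto(I-\Pi)\nabla H_\varsigma(x)$ from $V^\perp$ to itself. For almost every $\bar b$, the vector $(I-\Pi)\bar b$ is a regular value. Then the Hessian of $h$ restricted to $V^\perp$ is nonsingular at $x^*$, which gives C(i). If $V^\perp=\{0\}$, nothing needs to be excluded.

*Assumption C(ii).* We may assume that $V\ne\{0\}$. Let $X$ be the set of points of $V$ near which $\Psi$ is not a quadratic with positive definite Hessian. It is contained in the union of finitely many hyperplanes and finitely many polyhedra on which $\nabla\Psi$ is affine and singular. As $\nabla\Psi$ is Lipschitz, $\nabla\Psi(X)$ is null in $V$. Let $Z'$ be the union of this set and the boundary of $Z$ in $V$. It is again null.

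If $v\notin Z'$, then $v$ is interior to $Z$. Hence, for some $c>0$,

$$\Phi(u)\ge\lambda_1\sum_{i\in\mathcal I}|D_iu|-v^Tu\ge c\|u\|.$$

So $\Phi$ has a minimizer $u^*$, and $\nabla\Psi(u^*)=v$ shows that $u^*\notin X$. This is C(ii).

If $v\in Z'$, then $\bar b$ lies in the image of $V^\perp\times Z'$ under the map $(x,v)\mapsto\nabla H_\varsigma(x)+v$. This is a continuously differentiable map from the $n$-dimensional space $V^\perp\times V$ to $R^n$, so the image is null.

*Distinct values.* Fix two sign vectors $\varsigma,\varsigma'$, possibly equal, with subspaces $V,V'$. Consider the triples $(\bar b,x,x')$ in which $x\ne x'$ are nondegenerate critical points of $H_\varsigma-\bar b^T(\cdot)$ on $V^\perp$ and of $H_{\varsigma'}-\bar b^T(\cdot)$ on $V'^\perp$, respectively. By the implicit function theorem, these triples are covered by countably many continuously differentiable graphs $\bar b\mapsto(x(\bar b),x'(\bar b))$.

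On each graph, the difference of the two critical values has gradient $x'(\bar b)-x(\bar b)\ne0$. Its zero set is therefore null. Together with the nondegeneracy already obtained, this proves the last assertion. □

The next lemma controls the iterates inside a stage, also when the limit is a saddle point.

**Lemma 3.2.** *If $\varphi$ is one of the potentials in (1.2), then (2.20) holds for every $b$.*

**Proof** Consider a segment of length $\ell>0$ and unit direction $e$ in a fixed ball. It contains a subsegment of length $\ell'\ge\ell/(M+1)$ on which no $D_ix$ changes sign. Let $\phi$ be the restriction of $f$ to this subsegment.

For $\varphi(t)=|t|$ we have $\phi''=2\|Ae\|^2$. The other three potentials have a continuous, strictly negative fourth derivative on $[0,\infty)$. For them,

$$\phi''\ge2\|Ae\|^2-C\|De\|^2,\qquad |\phi^{(4)}|\ge c\|De\|^4,$$

with positive constants independent of the segment. Since $A$ has full column rank, in all cases there is $j\in\{2,4\}$ such that $|\phi^{(j)}|\ge c'>0$ on the whole subsegment, with $c'$ independent of the segment.

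The $j$th finite difference of $\phi$ with spacing $\ell'/j$ has modulus at least $c'(\ell'/j)^j$ and at most $2^j(\max\phi-\min\phi)$. Since $\ell$ is bounded, (2.20) follows. □

**Theorem 3.3.** *Let $A$ have full column rank, and let $\varphi$ and $\rho$ satisfy the conditions of this section. There is a null set of observed images, depending only on $A,D,\lambda,\varphi,\rho$, such that the following statements hold for every $b$ outside it.*

*Apply Algorithm 2.2 to (3.1) with $N\ge\operatorname{rank}D+1$, any starting point and any admissible values of the other parameters. Then the conclusions of Theorem 2.7(i) hold for some stationary point $x^*$. If $\varphi$ is one of the potentials in (1.2), there are $C>0$ and $q\in(0,1)$ such that*

$$\mu_k+\|x_k-x^*\|+|f(x_k)-f(x^*)|\le Cq^k,\qquad k\ge0.$$

*For $D=I$ and Huber smoothing, every $N\ge2$ suffices.*

**Proof** Take $b$ as in Proposition 3.1. Since $f(x_k)$ converges, all accumulation points have the same value. At least one of them is stationary, and hence exactly one is. Call it $x^*$. Assumption C holds there with $l\le\dim V\le\operatorname{rank}D$. For $D=I$ and Huber smoothing, $W$ is $2\lambda_1$ times the identity on $V$, so $l\le1$. The assertions now follow from Theorem 2.7 and Lemma 3.2. □

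**Remark 3.1** Once $Ax_k$, $Ad_k$, $Dx_k$ and $Dd_k$ are known, (2.2) is a scalar problem that needs no further matrix products. For the potentials (1.2), Theorem 3.3 therefore gives accuracy $\epsilon$ after $O(\log(1/\epsilon))$ line searches and products with $A$, $A^T$, $D$ and $D^T$. Only a fixed number of vectors is stored.

**Remark 3.2** Sharp growth is not available in this model in general. If $D$ annihilates constant images, then $f$ is a smooth quadratic along the constant direction, so it has no sharp minimizer.

## 4 Conclusions

With an exact line search and suitable restarts, the smoothing conjugate gradient method of [3] needs only a bounded number of iterations for each value of the smoothing parameter under the hypotheses of Theorem 2.7. For the potentials (1.2), a blurring matrix of full column rank and piecewise quadratic smoothing of the absolute value, this strengthens (1.3) to R-linear convergence of the whole sequence, for almost every observed image and every starting point.

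The factor $q$ depends on the problem and may be close to one, and we report no numerical experiments. The result does not cover the Armijo line search of [3], the method without restarts, or the exceptional null set of observed images.
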